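# When Serial Dependence Removes the Cost of Sparse Sampling in Functional Lagged Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a functional lagged regression, a scalar time series is obtained by filtering a series of random curves and adding noise. Rubín and Panaretos showed that the filter can be estimated consistently from a few noisy readings of each curve. We ask how fast such estimation can be. The setting is Gaussian, with a fixed number of uniformly located readings per curve, score variances of order $j^{-\alpha}$ for some $\alpha\ge2$, and a Sobolev ball of filters with smoothness $\beta$ and lag decay $s>1/2$. For independent curves, sparse sampling raises the degree of ill-posedness from $\alpha$ to $2\alpha$. We show that serial dependence can undo this loss. Under the weak dependence condition of Rubín and Panaretos, some regressor attains the best complete-data rate from sparse data if and only if $\alpha>2+2\beta/s+\max(2,\alpha/s)$. Under a memory constraint of order $r$, we find the best rate over all regressors, allowed here to vary with the sample size, provided that $r\le1$ or $2s\ge\alpha$. If $1/\beta+1/s<2$, $r\ge1/2$ and there are at least two readings per curve, one estimator attains these rates on the constructed regressors, up to a logarithmic factor, without knowing their dynamics.

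**Contents.** 1 Introduction · 2 Model and estimation methodology · 3 Asymptotic results · 4 Discussion of the role of serial dependence · A Proofs of formal statements

## 1 Introduction

A functional lagged regression links a scalar response $\{Z_t\}$ to a stationary series of curves $\{X_t\}$ through
$$Z_t=\sum_{k\in\mathbb Z}\langle b_k,X_{t-k}\rangle+e_t .$$
Recovering the filter $b=(b_k)$ is an ill-posed problem, because the curves carry little variance in most directions. For completely observed curves, Hörmann, Kidziński and Kokoszka (2015) proved consistency of spectral truncation, and Pham and Panaretos (2018) obtained rates for Tikhonov regularisation. Rubín and Panaretos (2019), henceforth RP, treated curves that are seen only through a few noisy readings. They proved that both methods remain consistent, but gave no rate for the filter.

The cost of sparse sampling is now understood for independent curves and no lags, a problem going back to Yao, Müller and Wang (2005). Suppose that the covariance eigenvalues decay like $j^{-\alpha}$ and that the slope has smoothness $\beta$. With $T$ complete curves the minimax squared error is of order $T^{-2\beta/(2\beta+\alpha+1)}$ (Hall and Horowitz, 2007). With boundedly many readings per curve it is $T^{-2\beta/(2\beta+2\alpha+1)}$, and polynomially many readings are needed to restore the first rate (Yan and Yao, 2026a,b). It is natural to expect that the slower rate also limits any improvement of RP's theorems.

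This paper shows that it does not. We construct a regressor that satisfies RP's assumptions and for which a fixed number of noisy readings per curve gives the complete-data rate. Independent curves with the same marginal law give the slow rate. We also determine exactly for which parameters such a regressor exists, and we quantify the gain that is possible when memory is more limited.

The mechanism is as follows. From sparse data, the covariance between the response and any one score is estimated with an error of order $T^{-1/2}$, however small that score is. For independent curves, the $j$th coefficient of the filter enters such a covariance with the factor $j^{-\alpha}$. Suppose instead that the $j$th score contains a delayed copy, or *echo*, of the first score. The same coefficient then enters the covariance with the *first* score, at a distant lag, with the larger factor $j^{-\alpha/2}$. Two things limit this effect. Different scores need different delays, which uses up memory. Also, the unknown tail of the filter can cancel the signal at distant lags. Our lower bounds show that no regressor escapes these two limits.

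Using lagged observations as instruments is a familiar idea in errors-in-variables system identification (Söderström, 2007). The closest functional work is that of Chen, Guo and Qiao (2022). They use a fixed number of lags to remove the bias caused by measurement error, and obtain a rate slower than that of Hall and Horowitz. Here the number of lags grows polynomially, and their role is to reduce the ill-posedness itself. To our knowledge, neither this effect nor its limits have been established before.

Section 2 introduces the model, the main example and the estimators. Section 3 states the results, and Section 4 discusses their scope. All proofs are in Appendix A.

## 2 Model and estimation methodology

### 2.1 The regression model and the observation scheme

Let $\mathcal H=L^2([0,1])$, with the basis $\phi_1=1$ and $\phi_j(x)=\sqrt2\cos(\pi(j-1)x)$ for $j\ge2$. A *regressor* is a centred stationary Gaussian series $X=\{X_t\}_{t\in\mathbb Z}$ of continuous curves. For $t=1,\dots,T$ and $l=1,\dots,N$ we observe $x_{tl}$ and
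$$Z_t=\sum_{k\in\mathbb Z}\langle b_k,X_{t-k}\rangle+e_t,\qquad Y_{tl}=X_t(x_{tl})+\epsilon_{tl}.\tag{2.1}$$
The locations $x_{tl}$ are uniform on $[0,1]$, and $e_t\sim\mathcal N(0,\tau^2)$, $\epsilon_{tl}\sim\mathcal N(0,\sigma^2)$. These variables are independent of one another and of $X$. Throughout, we fix
$$N\ge1,\qquad\sigma,\tau>0,\qquad\alpha\ge2,\qquad\beta>0,\qquad s\in(1/2,\infty].$$

The filter belongs to $\mathbb H=\ell^2(\mathbb Z;\mathcal H)$ and has coordinates $b_{kj}=\langle b_k,\phi_j\rangle$. It ranges over
$$\mathcal B=\{b:\|b\|_*\le1\},\qquad\|b\|_*^2=\sum_{k,j}w_{kj}b_{kj}^2,\qquad w_{kj}=j^{2\beta}+|k|^{2s}.$$
The value $s=\infty$ denotes the model without lags: $w_{kj}=\infty$ for $k\ne0$, and $1/s=0$. By Cauchy–Schwarz, $\sum_k\|b_k\|\le C\|b\|_*$, which gives RP's condition (A3).

Write $R_h(x,y)=\mathbb E[X_h(x)X_0(y)]$, let $\mathscr R_h$ be the associated operator, and let $\mathscr F_\omega=(2\pi)^{-1}\sum_h\mathscr R_he^{-\mathrm ih\omega}$. The nuclear, Hilbert–Schmidt and supremum norms are denoted by $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$. Put $\Lambda=\sum_jj^{-\alpha}\phi_j\otimes\phi_j$. We use the following conditions, in which $C_0$ is a constant and $r>0$.

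- **(R1)** $\sum_h\|R_h\|_\infty\le C_0$.
- **(R2)** $\operatorname{Var}\langle X_0,\phi_j\rangle\le C_0j^{-\alpha}$ for all $j$, and $2\pi\mathscr F_\omega\ge C_0^{-1}\Lambda$ for all $\omega$.
- **(R3)** $\sum_h|h|\,\|R_h\|_\infty<\infty$.
- **(M$_r$)** $\sum_h|h|^{2r}\|\mathscr R_h\|_2^2\le C_0$.

Condition (R3) is RP's weak dependence condition (B5). It implies (M$_1$) for a suitable $C_0$.

### 2.2 The normal equation and the minimax risk

The cross-covariances $g_h(x)=\mathbb E[Z_hX_0(x)]$ satisfy
$$g=\Gamma b,\qquad(\Gamma b)_h=\sum_k\Gamma_{h-k}b_k,\qquad\Gamma_h=\mathscr R_{-h}.$$
The operator $\Gamma$ on $\mathbb H$ is self-adjoint and non-negative, and $\|\Gamma\|\le C_0$ under (R1). For a given regressor define
$$\mathfrak M_T(X)=\inf_{\hat b}\sup_{b\in\mathcal B}\mathbb E\sum_k\|\hat b_k-b_k\|^2,$$
where $\hat b$ may use the data (2.1) and the law of $X$. This is the loss used in RP's simulations, and it dominates the square of the loss in their theorems. Let $\mathfrak M_T^{\rm full}(X)\le\mathfrak M_T(X)$ be the same risk when all the curves $X_t$, $t\in\mathbb Z$, are also observed. Every rate below has the form
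$$\psi_T(\kappa)=T^{-2\beta/(2\beta+\kappa+1+\beta/s)},$$
and we call $\kappa$ the degree of ill-posedness.

### 2.3 A regressor with echoes

Put $\vartheta=\beta/s+\max\{1,\alpha/(2s)\}$, and consider the condition
$$\alpha>2+2\vartheta=2+\frac{2\beta}{s}+\max\Big(2,\frac{\alpha}{s}\Big).\tag{2.2}$$
For $\ell\ge1$ let
$$m_\ell=8^\ell,\qquad K_\ell=\lceil m_\ell^{\beta/s}\rceil,\qquad H_\ell=\lceil4m_\ell^{\vartheta}\rceil,\qquad h_\ell(j)=H_\ell+2K_\ell j .$$
Then $H_\ell<h_\ell(j)\le2H_\ell$ for $1\le j\le m_\ell$, and $H_{\ell+1}\ge6H_\ell$. Let the $W_t$ be independent centred Gaussian curves with covariance $\Lambda$, and let the $\eta_t$ be independent standard normal variables, independent of $\{W_t\}$. Define
$$X_t^{\rm echo}=W_t+\eta_t\phi_1+\sum_{\ell\ge1}m_\ell^{-\alpha/2}\sum_{j=2}^{m_\ell}\eta_{t-h_\ell(j)}\,\phi_j .\tag{2.3}$$
This process does not depend on $T$.

**Proposition 1.** *Assume (2.2). Then $X^{\rm echo}$ satisfies (R1)–(R3) for some $C_0$, and:*

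1. *its paths are continuously differentiable, $\sum_h\|\mathscr R_h\|_1<\infty$, and the kernels $R_h$ have continuous second derivatives bounded uniformly in $h$;*
2. *$\mathscr R_0$ is diagonal in the basis $\{\phi_j\}$, with entries between $j^{-\alpha}$ and $3j^{-\alpha}$;*
3. *the eigenvalues $\lambda_j^\omega$ of $\mathscr F_\omega$ satisfy $j^{-\alpha}\le2\pi\lambda_j^\omega\le(j-1)^{-\alpha}$ for $j\ge2$, and $\inf_\omega(\lambda_j^\omega-\lambda_{j+1}^\omega)>0$ for all $j$.*

Since its fourth cumulants vanish, $X^{\rm echo}$ thus meets all of RP's conditions on the regressor, namely their (A1), (A2), (B3)–(B5), (C) and (E1). We read the unspecified path smoothness in their (A1) as continuous differentiability.

### 2.4 Estimation from distant lags

For $|h|\le T/2$, define
$$\hat g_{hi}=\frac1{T-|h|}\sum_tZ_{t+h}Y_{t1}\phi_i(x_{t1}),\qquad
\hat\Gamma_h(i,j)=\frac1{T-|h|}\sum_tY_{t1}\phi_i(x_{t1})\,Y_{t+h,2}\phi_j(x_{t+h,2}).$$
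The sums run over $t$ with $1\le t,t+h\le T$, and the second formula needs $N\ge2$. These statistics are unbiased for $g_{hi}=\langle g_h,\phi_i\rangle$ and $\Gamma_h(i,j)=\langle\phi_i,\Gamma_h\phi_j\rangle$. Set $\hat\Gamma_h=0$ for $|h|>T/2$.

When the law of $X$ is known, we choose a finite set $I$ of pairs $(h,i)$, write $\|g\|_I^2=\sum_{(h,i)\in I}g_{hi}^2$, and take
$$\hat b^I\in\operatorname*{arg\,min}_{b\in\mathcal B}\|\hat g-\Gamma b\|_I.\tag{2.4}$$
When it is unknown and $1/\beta+1/s<2$, we take
$$\hat b^{\rm ad}\in\operatorname*{arg\,min}_{b\in\mathcal B}\ \max_{|h|\le T/2,\ i\le T}\Big|\hat g_{hi}-\sum_{k,j}\hat\Gamma_{h-k}(i,j)\,b_{kj}\Big|.\tag{2.5}$$
In this case $\sum_{k,j}w_{kj}^{-1}<\infty$, by (A.9) below. Both criteria are then continuous on the compact set $\mathcal B$, so measurable minimisers exist.

The convex programme (2.5) has no tuning parameter beyond the ball $\mathcal B$. Its maximum-norm criterion is borrowed from the Dantzig selector (Candès and Tao, 2007) and its version for noisy designs (Rosenbaum and Tsybakov, 2010).

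## 3 Asymptotic results

All bounds are for sufficiently large $T$. We first record the benchmarks. For $s=\infty$ the exponents are those of Hall and Horowitz (2007) and Yan and Yao (2026a,b), and the extension to lags is routine.

**Proposition 2.** *Assume (R1) and (R2).*

1. *$\mathfrak M_T^{\rm full}(X)\ge c\,\psi_T(\alpha)$.*
2. *If the curves are independent and $\mathscr R_0$ is diagonal in $\{\phi_j\}$, then $\mathfrak M_T^{\rm full}(X)\asymp\psi_T(\alpha)$ and $\mathfrak M_T(X)\asymp\psi_T(2\alpha)$.*

Thus $\psi_T(\alpha)$ is the best rate that complete curves can give. The first theorem says exactly when sparse data can match it under RP's weak dependence condition.

**Theorem 1.**

1. *If (2.2) holds, then for every fixed $N\ge1$,*
$$\mathfrak M_T(X^{\rm echo})\asymp\mathfrak M_T^{\rm full}(X^{\rm echo})\asymp\psi_T(\alpha).$$
2. *If (2.2) fails, then every regressor satisfying (R1)–(R3) has $\mathfrak M_T(X)/\psi_T(\alpha)\to\infty$.*

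Without lags, (2.2) reads $\alpha>4$. For a lagged example, take $(\alpha,\beta,s)=(6,2,3)$. The risk for $X^{\rm echo}$ is then of order $T^{-12/35}$, against $T^{-12/53}$ for independent curves with the same marginal law. The estimator in part 1 knows the law of $X$, but it uses only one reading per curve and ignores the location of that reading.

The second theorem quantifies the trade-off between memory and rate. For $\gamma>0$ put
$$\kappa_\gamma=2\alpha-\min\Big\{\alpha,\ \frac{\gamma\,(2\alpha-1-2r\beta/s)_+}{\gamma+2r}\Big\},\qquad\kappa_*=\kappa_{\min(\alpha,2s)}.$$
Let $\mathcal X_r$ be the class of regressors satisfying (R1), (R2) and (M$_r$). Here $C_0$ is fixed and sufficiently large in terms of $\alpha,\beta,s,r$.

**Theorem 2.** *If $r\le1$ or $2s\ge\alpha$, then*
$$\inf_{X\in\mathcal X_r}\mathfrak M_T(X)\asymp\psi_T(\kappa_*).$$
*In the remaining case the infimum lies between $c\,\psi_T(\kappa_\alpha)$ and $C\psi_T(\kappa_*)$. In every case the upper bound is attained by an explicit regressor $X^{(T)}\in\mathcal X_r$, which may depend on $T$.*

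So for every $r>0$, the class $\mathcal X_r$ allows a polynomial gain over independence if and only if $2r\beta/s<2\alpha-1$. As an example, let $s=\infty$ and $\alpha=5$. The degree of ill-posedness is then $5$ for $r\le2$, is $7$ for $r=5$, and tends to $10$ as $r\to\infty$.

The last theorem shows that the dynamics need not be known.

**Theorem 3.** *Let $N\ge2$ and $1/\beta+1/s<2$. The estimator (2.5) satisfies*
$$\sup_{b\in\mathcal B}\mathbb E\|\hat b^{\rm ad}-b\|^2\le C\,\psi_T(\kappa)\log T$$

1. *with $\kappa=2\alpha$, uniformly over $X\in\mathcal X_{1/2}$;*
2. *with $\kappa=\alpha$ for $X^{\rm echo}$, if (2.2) holds;*
3. *with $\kappa=\kappa_*$ for $X^{(T)}$, if $r\ge1/2$.*

Under these conditions, part 1 and Proposition 2 show that independence is the least favourable case in $\mathcal X_{1/2}$, up to the logarithm.

## 4 Discussion of the role of serial dependence

Rates in functional time series regression are usually expressed through the decay of the harmonic eigenvalues $\lambda_j^\omega$. Under sparse sampling this decay does not determine the rate. At every frequency, $X^{\rm echo}$ and $\{W_t\}$ have interlacing eigenvalues, and yet their degrees of ill-posedness are $\alpha$ and $2\alpha$. The gain comes from the way in which $\mathscr F_\omega$ varies with $\omega$.

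A polynomial gain also requires polynomial memory. If the autocovariances decay geometrically, as in stable autoregressions and finite moving averages, then (M$_r$) holds for every $r$ with a suitable constant. Under (R1) and (R2), Theorem 2 then excludes any polynomial improvement on $\psi_T(2\alpha)$. Simulations from such models would therefore not reveal a faster rate.

The results have several limits. The extremal regressors are designed, and we do not claim that they are typical. We assume Gaussianity, uniform locations and a fixed $N$. The lower bounds hold for all estimators, but we do not determine the risk of RP's two estimators on our examples. We also leave open the exponent for $r>1$ and $2s<\alpha$ when the bounds of Theorem 2 differ, and whether the logarithm in Theorem 3 is necessary.

## Appendix A Proofs of formal statements

Constants $c,C$ depend only on $\alpha,\beta,s,r,N,\sigma,\tau$ and $C_0$. For an integer $m\ge1$ put
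$$K=\lceil m^{\beta/s}\rceil,\qquad D=m(2K-1)\asymp m^{1+\beta/s},\qquad\mathcal I_m=\{(k,j):|k|<K,\ j\le m\}.$$
Outside $\mathcal I_m$ we have $w_{kj}\ge m^{2\beta}$. Hence the part of $b$ outside $\mathcal I_m$ has norm at most $m^{-\beta}\|b\|_*$.

We say that $m$ is *balanced for $\kappa$* if $m\asymp T^{1/(2\beta+\kappa+1+\beta/s)}$. In that case $m^{-2\beta}\asymp m^\kappa D/T\asymp\psi_T(\kappa)$. When $s=\infty$, all terms containing $b_k$ with $k\ne0$ vanish, and the bounds on them can be skipped.

### A.1 Proof of Proposition 1

The delays in (2.3) are distinct. So $X_t^{\rm echo}=W_t+\sum_{h\ge0}a_h\eta_{t-h}$, where each $a_h$ is a multiple of one basis function, and
$$R_h(x,y)=1_{\{h=0\}}\sum_jj^{-\alpha}\phi_j(x)\phi_j(y)+\sum_la_{l+h}(x)a_l(y).$$
Condition (2.2) implies $\alpha>4$. It also gives
$$\sum_h(1+h)\|a_h\|_\infty\le1+C\sum_\ell m_\ell^{\vartheta+1-\alpha/2}<\infty,\qquad
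\sum_h\|a_h'\|_\infty+\sup_h\|a_h''\|_\infty\le C\sum_\ell m_\ell^{2-\alpha/2}<\infty.$$
These bounds and $\sum_jj^{1-\alpha/2}<\infty$ yield (R1), (R3) and part 1, by termwise summation and differentiation.

The operator $\mathscr R_0$ is diagonal. Its entries are $2$ for $j=1$ and $j^{-\alpha}+\sum_{m_\ell\ge j}m_\ell^{-\alpha}$ for $j\ge2$, which proves part 2.

Finally, $2\pi\mathscr F_\omega=\Lambda+a(\omega)\otimes a(\omega)$ with $a(\omega)=\sum_ha_he^{-\mathrm ih\omega}$. This completes (R2), and rank-one interlacing gives the eigenvalue bounds. No coordinate of $a(\omega)$ vanishes, because its first term exceeds the sum of the others in modulus. An eigenspace of dimension two or more would contain a nonzero vector orthogonal to $a(\omega)$. That vector would be an eigenvector of $\Lambda$, hence a multiple of some $\phi_j$, which is impossible. The eigenvalues are therefore simple. They are also continuous in $\omega$, so each gap has a positive minimum. ∎

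### A.2 Auxiliary lemmas for the upper bounds

**Lemma 1.** *Assume (R1), and let $b\in\mathcal B$, $|h|\le T/2$ and $2\le p\le T$. Then $\hat g_{hi}-g_{hi}$ has $L^p$ norm at most $C\sqrt{p/T}$. If $N\ge2$, so does $\hat\Gamma_h(i,j)-\Gamma_h(i,j)$.*

*Proof.* Given the locations, the data form a centred Gaussian vector $\xi$ with some covariance matrix $\Sigma$. We have
$$\sum_h\|g_h\|_\infty\le C_0\sum_k\|b_k\|,\qquad\sum_h|\operatorname{Cov}(Z_h,Z_0)|\le\tau^2+C_0\Big(\sum_k\|b_k\|\Big)^2.$$
With (R1), this bounds the absolute row sums of $\Sigma$, so $\|\Sigma\|\le C$.

Each statistic equals $\xi^\top M\xi$ for a symmetric $M$ with $\|M\|\le C/T$ and $\|M\|_2\le C/\sqrt T$. After conditional centring, it has the law of $\sum_qd_q(\chi_q^2-1)$. Here the $\chi_q$ are independent standard normals and the $d_q$ are the eigenvalues of $\Sigma^{1/2}M\Sigma^{1/2}$. By Bernstein's inequality, its $L^p$ norm is at most $C(\sqrt{p/T}+p/T)$.

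The conditional mean is an average of at least $T/2$ independent bounded variables. They are functions of $x_{t1}$ for the first statistic and of $(x_{t1},x_{t+h,2})$ for the second. Hoeffding's inequality completes the proof. ∎

**Lemma 2.** *Assume (R1), and let $m$ be balanced for $\kappa$. Let $I$ consist of at most $D$ pairs, all with $|h|\le T/2$. Suppose that, whenever $\|b\|_*<\infty$,*
$$\|b\|\le C\big\{m^{-\beta}\|b\|_*+m^{\kappa/2}\|\Gamma b\|_I\big\}.\tag{A.1}$$
*Then $\sup_{b\in\mathcal B}\mathbb E\|\hat b^I-b\|^2\le C\psi_T(\kappa)$.*

*Proof.* By (2.4), $\|\Gamma(\hat b^I-b)\|_I\le2\|\hat g-g\|_I$. By Lemma 1, $\mathbb E\|\hat g-g\|_I^2\le CD/T$. Apply (A.1) to $\hat b^I-b$. ∎

**Lemma 3.** *Let $(h_j)_{j\in\mathcal J}$ be integers at mutual distances at least $2K$. Then*
$$\sum_h\Big(\sum_{j\in\mathcal J:\,|h-h_j|\ge K}b_{h-h_j,j}\Big)^2\le Cm^{-2\beta}\sum_{j\in\mathcal J}\sum_kw_{kj}b_{kj}^2 .$$

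*Proof.* For each $h$, the sum of $|h-h_j|^{-2s}$ over these $j$ is at most $2\sum_{q\ge1}(qK)^{-2s}\le Cm^{-2\beta}$. Apply Cauchy–Schwarz with these weights and sum over $h$. ∎

### A.3 Auxiliary lemmas for the lower bounds

**Lemma 4.** *Assume (R1). Let $U\subset\mathbb H$ be a subspace of finite dimension $q\ge D/4\ge8$, on which $\|b\|_*\le Am^\beta\|b\|$ and $\|\Gamma b\|\le\mu\|b\|$. Then*
$$\mathfrak M_T(X)\ge c\min\{A^{-2}m^{-2\beta},\ D/(T\mu^2)\}.$$
*The same bound holds for $\mathfrak M_T^{\rm full}(X)$ if the last hypothesis is replaced by $\langle b,\Gamma b\rangle\le\mu^2\|b\|^2$.*

*Proof.* Let $\mathbb P_b$ be the law of the data, and let $\Sigma_b$ be their covariance matrix given the locations. The eigenvalues of $\Sigma_b$ are at least $\min(\sigma^2,\tau^2)$. Write $\Delta=\Sigma_b-\Sigma_0$. The conditional Kullback–Leibler divergence is at most its symmetrised version,
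$$\tfrac12\operatorname{tr}(\Sigma_0^{-1}\Delta\Sigma_b^{-1}\Delta)\le C\|\Delta\|_2^2 .$$

The $(Y,Y)$ block of $\Delta$ vanishes. The $(Y,Z)$ block has entries $g_{t'-t}(x_{tl})$, so its expected squared norm is at most $NT\|g\|^2$. The $(Z,Z)$ block has entries $\sum_k\langle b_k,g_{t'-t+k}\rangle$. By Young's inequality, its squared norm is at most $T(\sum_k\|b_k\|)^2\|g\|^2$. Thus
$$\mathrm{KL}(\mathbb P_b,\mathbb P_0)\le CT\|\Gamma b\|^2,\qquad b\in\mathcal B.$$
With complete curves, conditioning on $X$ shows that the divergence equals $T\langle b,\Gamma b\rangle/(2\tau^2)$.

Let $\rho^2=\min\{A^{-2}m^{-2\beta},c_1q/(T\mu^2)\}$. The Varshamov–Gilbert lemma gives $M\ge2^{q/8}$ points of $U$ with norm at most $\rho$, at distance at least $\rho/\sqrt8$ from each other and from $0$. They lie in $\mathcal B$. For small $c_1$, their divergences from $\mathbb P_0$ are at most $(\log M)/16$. Fano's method (Tsybakov, 2009, Lemma 2.9 and Theorem 2.5) bounds the risk below by $c\rho^2$. ∎

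We construct $U$ from the $D$-dimensional space
$$V=\{f\in\mathbb H:\ f_{kj}=0\text{ unless }|k|<K,\ m<j\le2m\},$$
on which $\|f\|_*\le Cm^\beta\|f\|$. Let $P_V$ be the projection onto $V$. A *cut* is a set of at most $D/8$ homogeneous linear constraints. Each construction uses at most five cuts, so the remaining dimension is at least $D/4$.

A *convolution* is a bounded operator $L$ on $\mathbb H$ that commutes with the shift of lags. It has blocks $L_{h-k}$, and we put $[L]^2=\sum_h\|L_h\|_2^2$. Since $[L]$ is the Hilbert–Schmidt norm of one block row, and also of one block column,
$$[LL']\le[L]\,\|L'\|\qquad\text{and}\qquad[LL']\le\|L\|\,[L'].$$

**Lemma 5.**

1. *A convolution satisfies $\|LP_V\|_2^2\le(D/m)[L]^2$ and $\|LP_V\|_1\le(D/m)\sum_h\|L_h\|_1$.*
2. *If $\|LP_V\|_2^2\le Da^2$ or $\|LP_V\|_1\le Da$, then one cut on $f\in V$ ensures $\|Lf\|\le8a\|f\|$.*
3. *Let $P$ be an orthogonal projection such that $P\Gamma P$ is compact and has at most $D/8$ eigenvalues above $a$. Then one cut on $b\in\mathbb H$ ensures $\|P\Gamma b\|^2\le a\langle b,\Gamma b\rangle$.*

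*Proof.* For part 1, sum over the $2K-1=D/m$ block columns involved. For part 2, at most $D/8$ singular values of $LP_V$ exceed $8a$. For part 3, require $y=P\Gamma b$ to be orthogonal to the eigenvectors with eigenvalues above $a$. Then
$$\|y\|^2=\langle y,\Gamma b\rangle\le\langle y,\Gamma y\rangle^{1/2}\langle b,\Gamma b\rangle^{1/2}\le\sqrt a\,\|y\|\,\langle b,\Gamma b\rangle^{1/2}.\qquad∎$$

Under (R2), $\|\Gamma^{1/2}P_V\|_2^2\le C_0Dm^{-\alpha}$. Our first cut is always the one that ensures
$$\langle f,\Gamma f\rangle\le64\,C_0m^{-\alpha}\|f\|^2.\tag{A.2}$$

### A.4 Proof of Proposition 2

Part 1 follows from (A.2) and Lemma 4, with $m$ balanced for $\alpha$.

In part 2 we have $(\Gamma b)_{kj}=\lambda_jb_{kj}$ with $\lambda_j\asymp j^{-\alpha}$. Lemma 4 applies with $U=V$ and $\mu=Cm^{-\alpha}$. Inequality (A.1) holds with $I=\mathcal I_m$ and $\kappa=2\alpha$. Together these give $\mathfrak M_T(X)\asymp\psi_T(2\alpha)$.

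With complete curves, estimate $b_{kj}$ on $\mathcal I_m$ by $(T\lambda_j)^{-1}\sum_{t=1}^TZ_t\langle X_{t-k},\phi_j\rangle$, and by zero elsewhere. On $\mathcal I_m$ this is unbiased. By the Gaussian fourth-moment formula, its variance is at most
$$\frac{\lambda_j\operatorname{Var}Z_0+\lambda_j^2\|b\|^2}{T\lambda_j^2}\le\frac{Cm^\alpha}{T}.$$
Balancing $m$ for $\alpha$ completes the proof. ∎

### A.5 Proof of Theorem 1

**Part 1.** By Proposition 2, it suffices to bound $\mathfrak M_T(X^{\rm echo})$ from above. Choose $\ell$ so that $m=m_\ell$ is balanced for $\alpha$, and write $H=H_\ell$. From (2.3),
$$(\Gamma b)_{h1}=2b_{h1}+\sum_{\ell'\ge1}m_{\ell'}^{-\alpha/2}\sum_{j'=2}^{m_{\ell'}}b_{h-h_{\ell'}(j'),\,j'}.\tag{A.3}$$
The coefficients in the double sum add up to at most $\sum_{\ell'}m_{\ell'}^{1-\alpha/2}<\infty$. Let $I$ consist of the $D$ distinct pairs
$$(k,1)\quad\text{and}\quad(h_\ell(j)+k,1),\qquad|k|<K,\ 2\le j\le m.$$
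Their lags are at most $3H=o(T)$ in modulus.

Consider (A.3) at $h=h_\ell(j)+k$, which lies in $(H,3H)$. The term with $(\ell',j')=(\ell,j)$ equals $m^{-\alpha/2}b_{kj}$. We bound the other terms in $\ell^2$ norm over these $h$.

- The remaining terms with $\ell'=\ell$ contribute at most $Cm^{-\alpha/2-\beta}\|b\|_*$, by Lemma 3.
- The term $2b_{h1}$ and the terms with $\ell'\ne\ell$ involve only filter coefficients at lags of modulus at least $H/2$. By Minkowski's inequality they contribute at most $CH^{-s}\|b\|_*$. This is at most $Cm^{-\alpha/2-\beta}\|b\|_*$, because $s\vartheta\ge\beta+\alpha/2$.

Adding the part of $b$ outside $\mathcal I_m$, we obtain
$$\Big(\sum_k\sum_{j\ge2}b_{kj}^2\Big)^{1/2}\le m^{\alpha/2}\|\Gamma b\|_I+Cm^{-\beta}\|b\|_*.$$
Next, (A.3) at the lags $|h|<K$ gives
$$2\Big(\sum_{|k|<K}b_{k1}^2\Big)^{1/2}\le\|\Gamma b\|_I+C\Big(\sum_k\sum_{j\ge2}b_{kj}^2\Big)^{1/2}.$$
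Hence (A.1) holds with $\kappa=\alpha$, and Lemma 2 applies.

**Part 2.** We correct each $f\in V$ so that most of its cross-covariance disappears. The correction comes from the iteration of Landweber (1951), run on finitely many scores.

*Step 1: the correction.* Fix $\varepsilon\in(0,1)$. Let $\Pi$ project $\mathbb H$ onto the coordinates $j\le n$. By (R1) and dominated convergence, we can fix $n$ so that $\|(1-\Pi)\Gamma(1-\Pi)\|\le\varepsilon$. Fix an integer $p\ge C_0/\varepsilon$, and put
$$Q=(1-\Pi\Gamma/C_0)^p,\qquad G=1-Q,\qquad S=\Gamma^{1/2}\Pi\Gamma^{1/2}/C_0 .$$
Then $0\le S\le1$ and $\Gamma^{1/2}Q=(1-S)^p\Gamma^{1/2}$. Since $x(1-x)^{2p}\le1/p$ on $[0,1]$,
$$\|\Pi\Gamma Qf\|^2\le\frac{C_0}{p}\langle f,\Gamma f\rangle,\qquad\|(1-\Pi)\Gamma Qf\|^2\le\varepsilon\|\Gamma^{1/2}Qf\|^2\le\varepsilon\langle f,\Gamma f\rangle .$$
Moreover, $G=C_0^{-1}\Pi\Gamma^{1/2}\sum_{i=0}^{p-1}(1-S)^i\Gamma^{1/2}$. After the cut (A.2) we therefore have
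$$\|\Gamma Qf\|\le C\sqrt\varepsilon\,m^{-\alpha/2}\|f\|,\qquad\|Gf\|\le8p\,m^{-\alpha/2}\|f\|.\tag{A.4}$$

*Step 2: truncation.* The convolution $G$ is a polynomial in $\Pi\Gamma$ without constant term, so its blocks have rank at most $n$. By (R3) and the submultiplicativity of the weight $1+|h|$, we have $\sum_h(1+|h|)\|G_h\|_1<\infty$.

Let $H=\lfloor\delta m^\vartheta\rfloor$, where $\delta>0$ will be chosen independently of $m$. Write $G=G'+G''$, where $G'$ keeps the blocks with $|h|\le H$. Then $\sum_h\|G''_h\|_1=o(1/H)$ as $m\to\infty$. By Lemma 5, a second cut ensures
$$\|G''f\|\le o(m^{-1-\vartheta})\|f\|\le o(m^{-\alpha/2})\|f\|,$$
where the last step uses the failure of (2.2).

Set $b=f-G'f=Qf+G''f$. For large $m$, the vector $G'f$ is supported on $j\le n\le m$ and $|k|\le2H$. It is thus orthogonal to $f$, and
$$\|b\|\ge\|f\|,\qquad\|\Gamma b\|\le C\sqrt\varepsilon\,m^{-\alpha/2}\|b\|.$$

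*Step 3: smoothness.* Suppose that $2s\ge\alpha$. Then $\vartheta=1+\beta/s$ and $H\le\delta D$. Take $\delta=1/(40n)$. The support of $G'f$ has at most $5nH\le D/8$ coordinates, so a third cut makes $G'f=0$.

Suppose instead that $2s<\alpha$. Then $s\vartheta=\beta+\alpha/2$. By (A.4), for large $m$,
$$\|G'f\|_*\le\{n^\beta+(2H)^s\}\,9p\,m^{-\alpha/2}\|f\|\le\{o(1)+9p(2\delta)^sm^\beta\}\|f\|.$$
Take $\delta$ such that $9p(2\delta)^s\le1$.

In both cases $\|b\|_*\le Cm^\beta\|b\|$ for large $m$, with $C$ independent of $\varepsilon$. Apply Lemma 4 with $m=\lceil(\varepsilon T)^{1/(2\beta+\alpha+1+\beta/s)}\rceil$. It gives
$$\liminf_{T\to\infty}\mathfrak M_T(X)/\psi_T(\alpha)\ge c\,\varepsilon^{-2\beta/(2\beta+\alpha+1+\beta/s)}.$$
Letting $\varepsilon\to0$ completes the proof. ∎

### A.6 Proof of Theorem 2

For a given $\gamma$, let $m$ be balanced for $\kappa_\gamma$, and put
$$\zeta=\min\Big\{\frac\alpha\gamma,\ \frac{(2\alpha-1-2r\beta/s)_+}{\gamma+2r}\Big\},\qquad v=m^\zeta,\qquad\text{so that}\quad\kappa_\gamma=2\alpha-\gamma\zeta .$$

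**Lower bounds.** We prove that $\mathfrak M_T(X)\ge c\,\psi_T(\kappa_\gamma)$, uniformly over $\mathcal X_r$, in two cases: (a) $\gamma=\alpha$, and (b) $\gamma=2s<\alpha$ with $r\le1$. These give all the lower bounds claimed.

If $\zeta=\alpha/\gamma$, Proposition 2 applies. Otherwise $(\gamma+2r)\zeta\ge2\alpha-1-2r\beta/s$. With $H=\lceil Kv\rceil$, this gives
$$\mu_0:=m^{-\alpha}v^{\gamma/2}+m^{-1/2}H^{-r}\le2m^{-\kappa_\gamma/2}.$$
It thus suffices to verify the hypotheses of Lemma 4 with $A\le C$ and $\mu\le C\mu_0$. Let $\Gamma^>$ keep the blocks of $\Gamma$ with $|h|>H$. By (M$_r$), $[\Gamma^>]\le CH^{-r}$.

*Case (a).* Here $\zeta<1$, so $n=\lfloor m/(144v)\rfloor\to\infty$. Let $P$ project onto the lags $|k|\le2H$. The compression of $P\Gamma P$ to the coordinates $j>n$ has trace at most $C(4H+1)n^{1-\alpha}$. It therefore has at most $n(4H+1)$ eigenvalues above $Cn^{-\alpha}$. By the min–max principle, $P\Gamma P$ has at most $2n(4H+1)\le D/8$ eigenvalues above that level.

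By Lemma 5(3) and (A.2), a second cut gives
$$\|P\Gamma f\|^2\le C(nm)^{-\alpha}\|f\|^2\le Cm^{-2\alpha}v^\alpha\|f\|^2.$$
For $f\in V$ we have $(1-P)\Gamma f=(1-P)\Gamma^>f$. By Lemma 5(1) and (2), a third cut bounds its norm by $Cm^{-1/2}H^{-r}\|f\|$. The remaining subspace of $V$ serves as $U$.

*Case (b).* Here we use the tail of the filter to cancel the signal. Let $\Pi$ project onto $j\le2m$, and put
$$\Gamma'=\Pi\Gamma\Pi,\qquad\nu=256\,C_0m^{-\alpha}v^{2s},\qquad Q=\nu(\Gamma'+\nu)^{-1},\qquad G=1-Q .$$
These convolutions satisfy $\|Q\|\le1$, $\Gamma'Q=\nu G$, $G=\Pi G$ and $G^2\le\Gamma'/\nu$.

We first restrict $G$ to a finite range of lags. For a convolution $L$, let $L^\theta$ have blocks $e^{\mathrm ih\theta}L_h$. On the complexification of $\mathbb H$, this is the conjugate of $L$ by the unitary map $(b_k)\mapsto(e^{\mathrm ik\theta}b_k)$, which commutes with $P_V$. Let $J$ be a Jackson kernel, that is, an even non-negative trigonometric polynomial of degree at most $H$ with
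$$\int_{-\pi}^\pi J(\theta)\,d\theta=1,\qquad\int_{-\pi}^\pi|\theta|J(\theta)\,d\theta\le C/H$$
(DeVore and Lorentz, 1993, Chapter 7). Define $\bar G=\int G^\theta J(\theta)\,d\theta$ and $\bar Q=1-\bar G$. The blocks of $\bar G$ are real and vanish for $|h|>H$. Also $\|\bar Q\|\le1$, and
$$\|\bar GP_V\|_2^2\le\|GP_V\|_2^2\le C_0Dm^{-\alpha}/\nu=Dv^{-2s}/256 .$$
A second cut therefore ensures
$$\|\bar Gf\|\le\tfrac12v^{-s}\|f\|.\tag{A.5}$$

Set $b=\bar Qf=f-\bar Gf$, which is supported on $j\le2m$ and $|k|<2H$. By (A.5), $\|b\|\ge\|f\|/2$ and
$$\|b\|_*\le\|f\|_*+\{(2m)^\beta+(2H)^s\}v^{-s}\|f\|\le Cm^\beta\|f\|.$$
It remains to bound $\Gamma b$, which we do on three sets of coordinates.

*Coordinates with $j\le2m$.* We have $\Pi\Gamma b=\Gamma'\bar Qf=\nu\bar Gf+Ef$, where
$$E=\int\{\Gamma'-(\Gamma')^\theta\}\,Q^\theta J(\theta)\,d\theta .$$
Since $r\le1$, we have $|1-e^{\mathrm ih\theta}|\le2|h\theta|^r$. Condition (M$_r$) and Jensen's inequality give
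$$[E]\le C\int|\theta|^rJ(\theta)\,d\theta\le CH^{-r}.$$
A third cut ensures $\|Ef\|\le Cm^{-1/2}H^{-r}\|f\|$. With (A.5), this yields
$$\|\Pi\Gamma b\|\le C\mu_0\|f\|.\tag{A.6}$$

*Coordinates with $j>2m$ and $|k|\le3H$.* Expand $\langle f,\Gamma f\rangle$ using $f=b+\bar Gf$. By (A.2), (A.5) and (A.6),
$$\langle b,\Gamma b\rangle\le\langle f,\Gamma f\rangle+2\|\bar Gf\|\,\|\Pi\Gamma b\|\le Cv^{-s}\mu_0\|f\|^2 .$$
Let $P$ project onto the present coordinates. The trace of $P\Gamma P$ is at most $CHm^{1-\alpha}\le CDvm^{-\alpha}$, so at most $D/8$ of its eigenvalues exceed $8Cvm^{-\alpha}$. By Lemma 5(3), a fourth cut ensures
$$\|P\Gamma b\|^2\le Cm^{-\alpha}v^{1-s}\mu_0\|f\|^2\le C\mu_0^2\|f\|^2,$$
where we used $1-s<s$.

*Coordinates with $|k|>3H$.* There $\Gamma b$ agrees with $\Gamma^>\bar Qf$, and $[\Gamma^>\bar Q]\le CH^{-r}$. A fifth cut bounds this part by $C\mu_0\|f\|$.

The image under $\bar Q$ of the remaining subspace of $V$ serves as $U$.

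**Upper bound.** Let $\gamma=\min(\alpha,2s)$. If $\zeta=0$, take $X^{(T)}=\{W_t\}$ and use Proposition 2. Otherwise put
$$u=\lceil v^{\gamma/\alpha}\rceil\le m,\qquad n=\lceil m/u\rceil,\qquad H=2K\lceil v\rceil .$$
Then $m\le un\le2m$ and $(nm)^{-\alpha}\asymp m^{-\kappa_*}$. Since $\gamma\le2s$, we also have, for finite $s$,
$$n^{-\alpha/2}H^{-s}\le Cm^{-\alpha/2-\beta}.\tag{A.7}$$

Assign to each $j\le m$ a carrier score and a delay,
$$\iota(j)=n+\{(j-1)\bmod n\}\in[n,2n),\qquad h(j)=H+2K\lceil j/n\rceil\in[H+2K,2H].$$
Indices with the same carrier have delays at least $2K$ apart. With independent standard normals $\eta_{ti}$, independent of $\{W_t\}$, define
$$X_t^{(T)}=W_t+n^{-\alpha/2}\sum_{i=n}^{2n-1}\eta_{ti}\,\phi_i+m^{-\alpha/2}\sum_{j=1}^m\eta_{t-h(j),\,\iota(j)}\,\phi_j .$$

*Membership of $\mathcal X_r$.* The score variances are at most $(2+2^\alpha)j^{-\alpha}$, and $2\pi\mathscr F_\omega\ge\Lambda$. So (R2) holds.

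Write $X_t^{(T)}(x)-W_t(x)=\sum_hA_h(x)^\top\eta_{t-h}$, with $A_h(x)\in\mathbb R^n$. Because $\alpha\ge2$,
$$\sum_h\sup_x|A_h(x)|\le\sqrt{2n^{1-\alpha}}+u\sqrt{2nm^{-\alpha}}\le C,$$
which gives (R1).

Let $L_0$ and $L_1$ be the filters that map $\eta$ to the first and second sums in $X^{(T)}$. Then $\|L_0\|^2=n^{-\alpha}$, $\|L_1\|^2\le um^{-\alpha}\le Cn^{-\alpha}$ and $[L_1]^2=m^{1-\alpha}$. Consequently,
$$\sum_{h\ne0}\|\mathscr R_h\|_2^2\le(2\|L_0\|+\|L_1\|)^2[L_1]^2\le Cm^{1-\kappa_*}.$$
Only lags $|h|\le2H$ contribute. The sum in (M$_r$) is therefore at most $Cm^{1-2\alpha+2r\beta/s+(\gamma+2r)\zeta}\le C$. None of these constants depends on $C_0$.

*Verification of (A.1).* For $n\le i<2n$ put
$$y_{hi}=\mathbb E[Z_0\eta_{-h,i}]=n^{-\alpha/2}b_{hi}+m^{-\alpha/2}\sum_{j:\,\iota(j)=i}b_{h-h(j),j}.$$
Then
$$(\Gamma b)_{hi}=i^{-\alpha}b_{hi}+n^{-\alpha/2}y_{hi}+1_{\{i\le m\}}\,m^{-\alpha/2}\,y_{h+h(i),\,\iota(i)}.\tag{A.8}$$
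Let $\tilde y_{hi}$ be $y_{hi}$ with the terms having $|h-h(j)|<K$ removed. By (A.7) and Lemma 3, applied to each carrier,
$$\Big(\sum_{h\ge H}\sum_i\tilde y_{hi}^2\Big)^{1/2}\le Cm^{-\alpha/2-\beta}\|b\|_* .$$

Take $I=\{(h(j)+k,\iota(j)):(k,j)\in\mathcal I_m\}$. It has $D$ elements, and their lags lie in $(H,3H)$. Since $\zeta<\alpha$, we have $3H=o(T)$. On $I$, the three terms of (A.8) behave as follows.

- The first has $\ell^2$ norm at most $n^{-\alpha}H^{-s}\|b\|_*$.
- In the second, $y_{hi}=m^{-\alpha/2}b_{kj}+\tilde y_{hi}$.
- In the third, $h+h(i)>2H+K$, so $y$ equals $\tilde y$. The map $(h,i)\mapsto(h+h(i),\iota(i))$ is injective on the pairs involved, because $\iota$ is injective on any $n$ consecutive integers.

Using (A.7) and $n\le m$, we conclude that
$$\sum_{(k,j)\in\mathcal I_m}\big\{(nm)^{\alpha/2}(\Gamma b)_{h(j)+k,\,\iota(j)}-b_{kj}\big\}^2\le Cm^{-2\beta}\|b\|_*^2 .$$
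This gives (A.1) with $\kappa=\kappa_*$, and Lemma 2 completes the proof. ∎

### A.7 Proof of Theorem 3

The hypothesis on $\beta$ and $s$ says that $1+\beta/s<2\beta$. Summing over the shells $\mathcal I_{2^{q+1}m}\setminus\mathcal I_{2^qm}$ gives
$$\sum_{(k,j)\notin\mathcal I_m}w_{kj}^{-1}\le C\sum_{q\ge0}(2^qm)^{1+\beta/s-2\beta}\le CDm^{-2\beta}.\tag{A.9}$$
In particular, $\sum_{k,j}w_{kj}^{-1}<\infty$.

In all three parts, (R1), (R2) and (M$_{1/2}$) hold. The last of these gives $\|\mathscr R_h\|_2\le C|h|^{-1/2}$. Hence the bound of Lemma 1 on $\hat\Gamma_h(i,j)-\Gamma_h(i,j)$ extends to $|h|>T/2$. Define
$$\Delta=\max_{|h|\le T/2,\ i\le T}\Big\{|\hat g_{hi}-g_{hi}|+\Big(\sum_{k,j}w_{kj}^{-1}\big(\hat\Gamma_{h-k}(i,j)-\Gamma_{h-k}(i,j)\big)^2\Big)^{1/2}\Big\}.$$
Take $p=\log T$. By Lemma 1 and Minkowski's inequality in $L^{p/2}$, each expression in braces has $L^p$ norm at most $C\sqrt{p/T}$. There are at most $2T^2$ of them, and $(2T^2)^{1/p}\le C$. Therefore $\mathbb E\Delta^2\le C(\log T)/T$.

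For any $b'\in\mathcal B$, each residual in (2.5) differs from $(\Gamma(b-b'))_{hi}$ by at most $\Delta$, by Cauchy–Schwarz. The criterion is thus at most $\Delta$ at the true filter. It follows that $d=\hat b^{\rm ad}-b$ satisfies $\|d\|_*\le2$, and that $|(\Gamma d)_{hi}|\le2\Delta$ for $|h|\le T/2$ and $i\le T$.

The other coordinates of $\Gamma d$ are small deterministically. For $i>T$,
$$|(\Gamma d)_{hi}|\le(C_0i^{-\alpha})^{1/2}\langle d,\Gamma d\rangle^{1/2}\le CT^{-1/2}.$$
For $|h|>T/2$, splitting the convolution at $|k|=|h|/2$ gives
$$\|(\Gamma d)_h\|\le C|h|^{-1/2}\sum_k\|d_k\|+C_0\sup_{|k|>|h|/2}\|d_k\|\le CT^{-1/2}.$$
Hence $\Delta_*=\sup_{h,i}|(\Gamma d)_{hi}|$ satisfies $\mathbb E\Delta_*^2\le C(\log T)/T$.

For parts 2 and 3, apply (A.1) to $d$, with the sets $I$ from the preceding proofs, and use $\|\Gamma d\|_I^2\le D\Delta_*^2$.

For part 1, (R2) and (A.9) give
$$C_0^{-1}m^{-\alpha}\big(\|d\|^2-4m^{-2\beta}\big)\le\langle d,\Gamma d\rangle\le\Delta_*\sum_{k,j}|d_{kj}|\le C\Delta_*\sqrt D\,\big(\|d\|+m^{-\beta}\big).$$
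Hence $\|d\|^2\le C(m^{-2\beta}+m^{2\alpha}D\Delta_*^2)$. Take expectations and balance $m$ for $2\alpha$. ∎
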